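# A short proof of the O(√n L) iteration bound for primal–dual cone affine scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the primal–dual cone affine scaling algorithm for linear programming (Sturm and Zhang, 1996) stops after $O(\sqrt n L)$ main iterations. The algorithm and the hypotheses are the original ones: any fixed $\beta\in(0,1)$, and an interior feasible starting pair in the neighbourhood $\mathcal N(\beta)$ with duality gap $2^{O(L)}$. In terms of the complementarity products, this neighbourhood is a convex cone. After a step of suitable constant length, the vector of products is a sum of two members of that cone. It follows that every step, including the first, has length at least $\beta(1-\beta)/2$.

*Keywords:* Linear programming; Primal–dual interior point algorithm; Cone affine scaling; Convexity

## 1. Introduction

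The *affine scaling* method of Dikin [4] finds a search direction by optimizing over an ellipsoid inscribed in the nonnegative orthant. Polynomial bounds are known for several primal–dual variants. Monteiro et al. [10] obtained $O(nL^2)$ iterations, and Jansen et al. [6] obtained $O(nL)$. Sturm and Zhang [12] replaced the ellipsoid by an inscribed circular cone, and proved that the resulting *cone affine scaling* algorithm needs only $O(\sqrt nL)$ iterations. Berkelaar et al. [1] extended it to semidefinite programming. Chua [2] and Renegar and Sondjaja [11] later used such cones to design different algorithms with the same order of complexity.

The difficult part of [12] is a lower bound on the step length. The neighbourhood is defined by the angle between the all-one vector and the vector with components $\sqrt{x_is_i}$. The original proof expands these square roots along the step, bounds the remainders, and estimates the cosine of the new angle.

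In this paper we prove the same theorem without estimating the new angle. The products $x_is_i$ are quadratic in the step length, and we split the vector of products exactly into two parts. The first is a multiple of the old vector of products. The second is a multiple of a small perturbation of its square root. Taking the square root moves a vector towards the central path, which leaves room for the perturbation. Both parts thus lie in the neighbourhood, and by convexity so does their sum.

The ingredients are familiar. Working with the products is standard in path following; see Kojima et al. [8] and Mizuno et al. [9]. The convexity is Minkowski's inequality for the exponent $1/2$ [5]. The identity $\sqrt w-1=(w-1)/(\sqrt w+1)$ is used in a similar way by Darvay [3]. The orthogonal decomposition of the direction and the resulting formula for the duality gap come from [12]. Our contribution is the splitting and its combination with convexity. Everything that we use is proved below.

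We deal with the pair of problems

$$(P)\quad \min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty\mid A^Ty+s=c,\ s\ge0\},$$

where $A$ is $m\times n$, $n\ge2$, and $L$ is the input length. A feasible pair $(x,s)$ has duality gap $x^Ts$, and is called *interior* if $x>0$ and $s>0$. Products, squares and square roots of vectors, such as $xs$, $v^2$ and $\sqrt w$, are componentwise. We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. The symbols $\sin(e,v)$, $\cos(e,v)$ and $\tan(e,v)$ refer to the angle between $e$ and $v$.

Section 2 treats the neighbourhood and the direction, and Section 3 recalls the algorithm. The iteration bound is proved in Section 4. In Section 5 we compare the argument with earlier ones.

## 2. The neighbourhood and the direction

### 2.1. The circular neighbourhood

For an interior feasible pair $(x,s)$, put

$$v:=\sqrt{xs},\qquad \delta:=\sqrt{n-1}\,\tan(e,v).$$

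Fix $\beta\in(0,1)$. The neighbourhood $\mathcal N(\beta)$ consists of the vectors $v\ge0$ with $\delta\le\beta$. We include the apex $v=0$, so that a step may end at an optimal pair.

Let $\theta$ be the acute angle with $\sqrt{n-1}\tan\theta=\beta$, and let

$$\rho:=\sqrt n\,\sin\theta=\beta\sqrt{\frac{n}{n-1+\beta^2}},\qquad\text{so that}\quad \beta\le\rho<1.$$

The distance from $e$ to the ray through a nonzero $v\ge0$ is $\sqrt n\sin(e,v)$. For such $v$, therefore,

$$v\in\mathcal N(\beta)\iff \|\lambda v-e\|\le\rho\ \text{ for some }\lambda>0. \tag{1}$$

In particular, every nonzero member of $\mathcal N(\beta)$ is positive.

### 2.2. A convex cone of products

The set of product vectors that corresponds to $\mathcal N(\beta)$ is

$$\mathcal C:=\{w\ge0\mid\sqrt w\in\mathcal N(\beta)\}=\{w\ge0\mid (e^T\sqrt w)^2\ge (n\cos^2\theta)\,e^Tw\}.$$

**Lemma 2.1.** *The set $\mathcal C$ is a closed convex cone, and it contains every $w$ with $\|w-e\|\le\rho(2-\rho)$.*

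**Proof.** Clearly $\mathcal C$ is a closed cone. Let $w,z\in\mathcal C$. The triangle inequality for the $n$ plane vectors $(\sqrt{w_i},\sqrt{z_i})$ gives

$$(e^T\sqrt{w+z})^2\ge(e^T\sqrt w)^2+(e^T\sqrt z)^2\ge(n\cos^2\theta)\,e^T(w+z),$$

so $w+z\in\mathcal C$.

If $\|w-e\|\le\rho(2-\rho)$, then $w_i\ge(1-\rho)^2$ for all $i$, and hence

$$|\sqrt{w_i}-1|=\frac{|w_i-1|}{\sqrt{w_i}+1}\le\frac{|w_i-1|}{2-\rho}.$$

Thus $\|\sqrt w-e\|\le\rho$, and $w\in\mathcal C$ by (1). □

### 2.3. The cone affine scaling direction

Let $(x,s)$ be an interior feasible pair with $v\in\mathcal N(\beta)$. The direction of Sturm and Zhang is

$$p:=\alpha e-\Big(1+\frac1\xi\Big)v,\qquad \xi:=\sqrt{\frac{2n}{1-\delta^2}-1},\qquad \alpha:=\frac{\xi-1}{\xi}\,\frac{e^Tv}{n-1}. \tag{2}$$

Notice that $\xi>1$. Let $D$ be the diagonal matrix with entries $\sqrt{x_i/s_i}$, let $p_x$ be the orthogonal projection of $p$ on $\mathrm{Ker}(AD)$, and let $p_s:=p-p_x$. The displacements in the original space are

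$$\Delta x:=Dp_x,\qquad \Delta s:=D^{-1}p_s. \tag{3}$$

They preserve the equality constraints, since $\Delta x\in\mathrm{Ker}(A)$ and $\Delta s\in\mathrm{Range}(A^T)$.

Multiplying $b,c,x,s$ by a common positive factor multiplies $v,p,\Delta x,\Delta s$ by that factor, and leaves $D,\delta,\xi$ unchanged. When studying a single step, we may therefore assume that $v$ is the point of its ray nearest to $e$. We then call $v$ *normalized*, and we have

$$v\perp e-v,\qquad e^Tv=\|v\|^2=n\cos^2(e,v),\qquad \|e-v\|=\|v\|\tan(e,v)\le\rho. \tag{4}$$

**Lemma 2.2.** *If $v$ is normalized, then*

$$v^Tp=-\frac{2}{\xi+1}\|v\|^2\qquad\text{and}\qquad\|p\|^2\le2\alpha.$$

**Proof.** By (4) and the definitions of $\delta$ and $\xi$,

$$\frac{e^Tv}{n-1}=\frac{n}{n-1+\delta^2}=\frac{\xi^2+1}{\xi^2-1}.$$

Substitution in (2) yields

$$\alpha=\frac{\xi^2+1}{\xi(\xi+1)}\in(0,1),\qquad p=\alpha(e-v)-\frac{2}{\xi+1}\,v. \tag{5}$$

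The two terms of $p$ are orthogonal, which gives the first claim. Together with (4), $\|v\|^2\le n$ and $n\ge2$, this orthogonality also gives

$$\frac{\|p\|^2}{\alpha}=\alpha\|e-v\|^2+\frac{\xi}{\xi+1}\,\frac{4\|v\|^2}{\xi^2+1}\le\frac{n\delta^2}{n-1}+\frac{4n}{\xi^2+1}\le2\delta^2+2(1-\delta^2)=2,$$

which is the second claim. □

## 3. The algorithm

Write $x(t):=x+t\Delta x$ and $s(t):=s+t\Delta s$. In our notation, Algorithm 1 of [12] reads as follows.

**Algorithm 1.**

*Input:* An interior feasible pair $(x^0,s^0)$ with $\sqrt{x^0s^0}\in\mathcal N(\beta)$.

*Step 0.* Put $(x,s):=(x^0,s^0)$.

*Step 1.* If $x^Ts<2^{-2L}$, output $(x,s)$ and stop.

*Step 2.* Obtain $\Delta x$ and $\Delta s$ from (2) and (3).

*Step 3.* Find the largest $t^*$ such that $x(t)\ge0$, $s(t)\ge0$ and $\sqrt{x(t)s(t)}\in\mathcal N(\beta)$ for all $t\in[0,t^*]$.

*Step 4.* Replace $(x,s)$ by $(x(t^*),s(t^*))$ and go to Step 1.

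## 4. Convergence analysis

### 4.1. The step length

By (3), the products along the step are

$$x(t)s(t)=(v+tp_x)(v+tp_s)=v^2+t\,vp+t^2p_xp_s. \tag{6}$$

**Lemma 4.1.** *Let $(x,s)$ be an interior feasible pair with $v\in\mathcal N(\beta)$, and let $0\le t\le\rho(1-\rho)$. Then $x(t)>0$, $s(t)>0$ and $x(t)s(t)\in\mathcal C$.*

**Proof.** Assume that $v$ is normalized. Inserting (2) in (6), we obtain

$$x(t)s(t)=\Big(1-t-\frac t\xi\Big)v^2+t\alpha\,w,\qquad\text{where}\quad w:=v+\frac t\alpha\,p_xp_s. \tag{7}$$

Since $p_x\perp p_s$, Lemma 2.2 gives $\|p_xp_s\|\le\|p_x\|\,\|p_s\|\le\frac12\|p\|^2\le\alpha$. With (4), this shows that

$$\|w-e\|\le\rho+t\le\rho(2-\rho),$$

so $w\in\mathcal C$ by Lemma 2.1. Also $v^2\in\mathcal C$, and its coefficient in (7) is positive because $t\le\frac14$ and $\xi>1$. As $\mathcal C$ is a convex cone, it follows that $x(t)s(t)\in\mathcal C$.

Finally, (7) shows that $x(t)s(t)>0$ on the whole interval. No component of $x(t)$ or $s(t)$ vanishes there, so all of them remain positive. □

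The length of this interval is bounded below independently of $n$:

$$\rho(1-\rho)=\frac{\rho}{1+\rho}\cdot\frac{(n-1)(1-\beta^2)}{n-1+\beta^2}\ge\frac{\beta}{1+\beta}\cdot\frac{1-\beta^2}{2}=\frac{\beta(1-\beta)}2. \tag{8}$$

### 4.2. The iteration bound

We now obtain Theorem 4.1 of [12], with an explicit constant.

**Theorem 4.1.** *Let $\beta\in(0,1)$, and let $(x^0,s^0)$ be an interior feasible pair with $\sqrt{x^0s^0}\in\mathcal N(\beta)$. Then Algorithm 1 is well defined and its iterates are feasible. Every step has length $t^*\ge\beta(1-\beta)/2$, and multiplies the duality gap by at most $1-\gamma/\sqrt n$, where*

$$\gamma:=\tfrac12\,\beta(1-\beta)\sqrt{1-\beta^2}.$$

*In particular, if $\beta$ is independent of $n$ and $L$, and $\log((x^0)^Ts^0)=O(L)$, then the algorithm finds a feasible pair with $x^Ts<2^{-2L}$ in $O(\sqrt nL)$ main iterations.*

**Proof.** Consider an iteration that starts from an interior feasible pair with $v\in\mathcal N(\beta)$. Summing the components of (6), and using $p_x\perp p_s$ and Lemma 2.2, we find

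$$x(t)^Ts(t)=\Big(1-\frac{2t}{\xi+1}\Big)x^Ts. \tag{9}$$

This identity is invariant under scaling, so it holds whether or not $v$ is normalized.

The conditions in Step 3 are closed, and by (9) they fail for $t>(\xi+1)/2$. Hence $t^*$ exists, and $t^*\ge\beta(1-\beta)/2$ by Lemma 4.1 and (8). The new pair is feasible, and its vector $v$ lies in $\mathcal N(\beta)$. If this vector is zero, the algorithm stops. Otherwise it is positive by (1), and the new pair is again interior.

Since

$$\xi+1\le\sqrt{2(\xi^2+1)}\le2\sqrt{n/(1-\beta^2)},$$

the factor in (9) at $t=t^*$ is at most $1-\gamma/\sqrt n$. After $k$ iterations the gap is thus at most $\exp(-k\gamma/\sqrt n)\,(x^0)^Ts^0$. This is less than $2^{-2L}$ as soon as

$$k>\frac{\sqrt n}{\gamma}\Big(2L\log2+\log\big((x^0)^Ts^0\big)\Big),$$

which proves the theorem. □

## 5. Comparisons

The step length analysis in [12, Section 4.1] expands each component of $\sqrt{x(t)s(t)}$ around $v+tp/2$. The remainders have the components of $v+tp/2$ as denominators, and these are bounded below with the help of an eigenvalue lemma. The sum and the norm of the new vector are then estimated separately, and the first and second order terms in the resulting bound on the cosine are weighed against each other. Here, Lemma 2.1 and the identity (7) replace all of these steps. The same identity also proves that the step is feasible.

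The conclusion is somewhat stronger as well. The first order gain in [12] is proportional to $\delta^2$, so that proof uses the equality $\delta=\beta$, which is available from the second iteration on. It gives $t^*\ge0.1\,\beta^2(1-\beta)$. Lemma 4.1 applies throughout the neighbourhood, and the bound (8) is larger by the factor $5/\beta$. For $\beta=\frac12$, the guaranteed step length rises from $1/80$ to $1/8$. We have not compared our estimates with those for the semidefinite extension [1], and we make no claim about that setting.

For the usual path-following direction, $vp$ is a combination of $v^2$ and $e$, and the second order term is absorbed by the central vector $e$ (cf. [9]). For cone affine scaling, $vp$ is a combination of $v^2$ and $v$. Indeed, $p$ is a positive multiple of the Newton direction for an equation $\sqrt{xs}=\nu e$ with $\nu>0$, the form of the centering condition studied by Darvay [3]; see also Karimi et al. [7]. Lemma 2.1 shows that $v$, regarded as a vector of products, is central enough to take over the role of $e$.

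That lemma also relates $\mathcal N(\beta)$ to the standard neighbourhood $\mathcal N_2(\eta)$, defined by $\|v^2/\mu-e\|\le\eta$ with $\mu=\|v\|^2/n$. Since $\rho(2-\rho)\ge\beta(2-\beta)$, we have

$$\mathcal N_2(\beta)\subset\mathcal N_2(\beta(2-\beta))\subset\mathcal N(\beta).$$

Finally, the algorithm is specified by formula (2), and we needed nothing more. Sturm and Zhang derive this formula from the Karush–Kuhn–Tucker conditions for minimizing the duality gap over an inscribed cone [12, Theorem 2.1]. For readers who take that problem as the definition of the direction, we add a direct verification.

**Lemma 5.1.** *Let $0\ne v\in\mathcal N(\beta)$. The vector $p$ in (2) is the unique minimizer of $v^Tp'$ over all $p'$ for which $u':=(v,\,v+p')\in\mathbb R^{2n}$ satisfies $\cos(e,u')\ge\sqrt{(2n-1)/(2n)}$.*

**Proof.** The constraint says that $e^Tu'\ge\sqrt{2n-1}\,\|u'\|$. By homogeneity, assume that $v$ is normalized, and let $u:=(v,\,v+p)=(v,\,\alpha e-v/\xi)$. From (2), (4) and (5) we have $(1-1/\xi)\|v\|^2=(n-1)\alpha$ and $1+1/\xi^2=\alpha(1+1/\xi)$. Therefore

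$$e^Tu=(1-1/\xi)\|v\|^2+n\alpha=(2n-1)\alpha,$$

$$\|u\|^2=(1+1/\xi^2-2\alpha/\xi)\|v\|^2+n\alpha^2=(2n-1)\alpha^2.$$

So $p$ is feasible and $(\alpha e-u)^Tu=0$. For any feasible $p'$, the Cauchy–Schwarz inequality gives $u^Tu'\le\|u\|\,\|u'\|\le\alpha e^Tu'$. Hence

$$0\le(\alpha e-u)^T(u'-u)=v^T(p'-p)/\xi.$$

Equality forces $u'$ to be a multiple of $u$. Both have first block $v\neq0$, so in that case $p'=p$. □
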